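# WHEN IS A FITTED MODEL SUFFICIENT? IDENTIFICATION AND FULL INFORMATION IN ECHO-STATE MODEL SPACES

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a forecaster fitted to a time series are widely used to represent that series. Least squares aims at the conditional mean, so one expects these weights to discard the rest of the law. We show that the ridge readout of an echo-state network keeps it. For bounded input with $d$ channels, almost every contractive reservoir with at least $d+7$ units gives two distinct ergodic processes different next-step readouts. There are exactly two exceptions: both processes are martingale differences, or the reservoir has no bias and one process is the reflection of the other. Wide random reservoirs also lose no statistical precision. For a geometrically mixing process that is not a martingale difference, the fitted readout is locally asymptotically sufficient as width and length grow at any relative rate, and a linear classifier of the readout attains the Bayes error of the raw sequence. Both results come from the error that the ridge leaves in the forecast. An exact forecaster retains only the information in the conditional mean.

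## 1 Introduction

Model-space methods describe a sequence by the parameters of a predictor trained on it. The predictor may be an autoregression (Piccolo, 1990) or a linear readout of a fixed random recurrent network (Chen et al., 2014; Bianchi et al., 2021; Prosperino et al., 2026). The sequence is then discarded, and only the weights are classified. What is lost in this step?

Anonymous (2026) gave a partial answer for echo-state networks. That paper finds two blind spots: martingale differences have population readout zero, and a reservoir without bias cannot tell $x$ from $-x$. For scalar input it gives a cumulant condition under which two processes have different readouts. For moving averages it finds the length needed to detect the difference as the input scale vanishes. It leaves open whether there are further blind spots, and how the best classifier of the readout compares with the best classifier of the sequence.

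There is good reason to expect large losses. Many laws share one conditional mean, and estimating equations built from a correctly specified conditional mean are limited by the quasi-likelihood bound (Godambe, 1985; Wefelmeyer, 1996). For a parameter that changes only the volatility, that bound is zero.

A ridge forecaster escapes this limit because its forecast is never exactly right. Its residual has a non-zero conditional mean, so the normal equations record how often each past occurs. Stationarity then carries this information to the whole law.

**Contributions.**

- *All blind spots* (§3). At every width $n\ge d+7$ and every positive ridge, the two known blind spots are the only ones among bounded ergodic processes (Theorem 2). For wide random reservoirs, the limiting distance to the readout of such a process characterizes convergence in law (Theorem 3).
- *No sampling loss* (§4). Sample averages, including the score of a regular model, are asymptotically linear functions of the readout of a wide random reservoir. Classifying the readout is therefore asymptotically as good as the likelihood-ratio test (Theorem 4).
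- *The price of an accurate forecast* (§5). An exact forecaster retains at most the quasi-likelihood information, and a nearly exact one of fixed memory retains little more. In an iid model we compute the loss exactly (Theorem 5).

## 2 The representation and the role of the ridge

A *law* is the distribution of a strictly stationary process $(x_t)_{t\in\mathbb Z}$ in $[-1,1]^d$. Its mean need not be zero. Let $\Omega$ be the compact space of pasts $(x_0,x_{-1},\dots)$. For a function $u$ on $\Omega$, write $u_t=u(x_t,x_{t-1},\dots)$. A reservoir of width $n$ has state

$$h_t=\tanh(Wh_{t-1}+W_{\rm in}x_t+b).\tag{1}$$

**Assumption 1** (Contraction). *$\|D^{1/2}WD^{-1/2}\|_2<1$ for some diagonal $D\succ0$.*

This is the contraction condition of Anonymous (2026). It makes the stationary state a continuous function $h$ of the past. We treat two parameter sets: reservoirs *with bias*, where $(W,W_{\rm in},b)$ is restricted only by Assumption 1, and *odd* reservoirs, where also $b=0$.

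Fix a span $s\ge0$ and a ridge $\gamma>0$. The fitted and population readouts are

$$\hat W=\Big(\frac1L\sum_{t=1}^Lx_{t+s}h_t^\top\Big)\Big(\frac1L\sum_{t=1}^Lh_th_t^\top+\gamma I_n\Big)^{-1},\qquad \bar W_P=\mathbb E_P[x_sh_0^\top]\big(\mathbb E_P[h_0h_0^\top]+\gamma I_n\big)^{-1}.$$

The first uses the trajectory started from the zero state, and the second uses the stationary state. For ergodic $P$, contraction and the ergodic theorem give $\hat W\to\bar W_P$ almost surely. The same definitions apply to any bounded feature map, including one with values in a Hilbert space.

Write $g=\bar W_Ph$ for the *forecast*, $e_t=x_{t+s}-g_t$ for the *residual*, and $m_P=\mathbb E_P[x_s\mid x_{\le0}]$. We call $P$ **forecastable** if $m_P$ is not almost surely zero. At $s=1$ this says that the process is not a martingale difference. The normal equations give

$$\mathbb E_P[e_0h_0^\top]=\gamma\bar W_P,\qquad \mathbb E_P[e_0\cdot g_0]=\gamma\|\bar W_P\|_F^2.\tag{2}$$

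Let $P^-$ be the law of $-x$. Set $P^\circ=P$ for reservoirs with bias and $P^\circ=\frac12(P+P^-)$ for odd reservoirs. In both cases $\bar W_P=\bar W_{P^\circ}$.

**Lemma 1** (The residual determines the law). *Let $P$ be ergodic and forecastable, and let $g$ be its ridge forecast for some bounded measurable feature map. For a law $Q$, define an $\mathbb R^d$-valued measure on $\Omega$ by*

$$\nu(B)=\mathbb E_{P^\circ}[(x_s-g_0)\mathbf 1_B]-\mathbb E_{Q^\circ}[(x_s-g_0)\mathbf 1_B].\tag{3}$$

*If $\nu$ vanishes on all Borel subsets of a Borel set $A$ with $P(A)=1$, then $Q^\circ=P^\circ$.*

*Proof.* First, $g\ne m_P$ with positive probability. Otherwise (2) gives $\bar W_P=0$, so $m_P=g=0$.

Let $G$ be the set of two-sided paths along which the backward time average of every continuous function tends to its $P$-mean. This Borel set is shift-invariant, and $P(G)=1$. By uniform continuity, membership in $G$ depends only on $x_{\le0}$, so we also regard $G$ as a subset of $\Omega$.

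For any law $R$ and continuous $\psi$, invariance lets us replace $\psi$ by its backward averages in $\mathbb E_R[\mathbf 1_G\psi]$. The limit is $R(G)\mathbb E_P\psi$. Hence the restriction of $R$ to $G$ is $R(G)P$, and for $B\subset A\cap G$,

$$0=\nu(B)=\big(P^\circ(G)-Q^\circ(G)\big)\,\mathbb E_P[(m_P-g)\mathbf 1_B].$$

It follows that $Q^\circ(G)=P^\circ(G)$, so the two laws agree on $G$. In the odd case they also agree on $-G$ by symmetry. These sets carry $P^\circ$, so the laws are equal. □

The measure (3) carries information only where the forecast is wrong. The ridge makes this a set of positive probability, and ergodicity makes any such set enough.

## 3 Identification and blind spots

**Theorem 2** (Identification at fixed width). *Fix $n\ge d+7$, $\gamma>0$, $s\ge0$ and one of the two parameter sets.*

(a) Identification. *If $P$ is ergodic and forecastable and $Q$ is any law with $Q^\circ\ne P^\circ$, then $\bar W_P\ne\bar W_Q$ outside a closed Lebesgue-null subset of the parameter set.*

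(b) Blind spots. *Two distinct ergodic laws have different population readouts for almost every reservoir, unless neither is forecastable, or the reservoirs are odd and $Q=P^-$. In these two cases the population readouts agree for every reservoir.*

Proof in Appendix A.

The theorem assumes no mixing, Markov property or parametric form. Its width does not depend on the order or the lag of the difference. Eight units suffice for scalar input. Since fitted readouts converge, the nearest-neighbour rule with one training sequence per class is consistent for every pair that the theorem separates.

For an example, let $x_{t+1}=\frac12x_t+u_{t+1}$, where $u$ is a non-zero ergodic martingale difference with $|u_t|\le\frac12$ and a law invariant under reflection. All these processes have the same optimal forecast $\frac12x_t$. Yet almost every odd reservoir separates any two of them at the next-step target. The innovations $u$ themselves all have readout zero.

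A continuous map into $\mathbb R^{dn}$ cannot separate all pairs at once, so the null set in Theorem 2 must depend on the pair. Wide reservoirs admit a uniform statement.

**Assumption 2** (Random reservoirs). *The parameters $W$, $W_{\rm in}$ and $b$ are independent of each other and of the data. The entries of $W_{\rm in}$ are iid $\mathcal N(0,\lambda^2)$ with $\lambda>0$. Those of $b$ are iid $\mathcal N(0,\beta^2)$, where $\beta=0$ is the odd case. Either $W/\rho$ is Haar orthogonal with $0<\rho<1$, or $W$ has iid $\mathcal N(0,\rho^2/n)$ entries with $0<\rho<\frac12$. Readouts are fitted on the normalized state $\phi=h/\sqrt n$ at a fixed ridge $\gamma>0$.*

Assumption 1 then holds with probability tending to one.

**Theorem 3** (The model-space distance). *Under Assumption 2 there is a deterministic pseudometric $\mathcal D$ on laws with the following properties.*

(a) Uniform limit. *$\sup_{P,Q}\big|\,\|\bar W_P-\bar W_Q\|_F-\mathcal D(P,Q)\big|\to0$ in probability as $n\to\infty$.*

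(b) Topology. *If $P$ is ergodic and forecastable, then $\mathcal D(P,Q_k)\to0$ if and only if $Q_k^\circ\to P^\circ$ weakly.*

Proof in Appendix B.

With high probability, a single wide reservoir thus separates $P$, by a fixed margin, from every $Q$ with $Q^\circ$ outside a given neighbourhood of $P^\circ$.

## 4 Sampling cost

A statistic can identify a law and still waste most of the data. To compare the readout with the raw sequence, we need control of the dependence.

**Assumption 3** (Mixing). *The strong mixing coefficients $\alpha(k)$ of $P$ decay geometrically.*

This covers bounded moving averages of finite order in iid innovations, and bounded functions of geometrically ergodic Markov chains. For a square-integrable stationary sequence, define the long-run seminorm

$$|u|_*^2=\limsup_{L\to\infty}\frac1L\operatorname{Var}_P\sum_{t=1}^Lu_t .$$

A square-integrable function $\psi$ of the past is **regular** if it is a limit in $|\cdot|_*$ of continuous functions of finitely many inputs. For odd reservoirs we require these approximants to be even, since the readout is even. By the covariance inequality of Davydov (1968), every function of finitely many inputs with a finite moment of order above two is regular, provided it is even in the odd case. Lagged moments are examples. So are the scores of finite-order Markov models with such a moment.

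Let $P_L$ be the distribution of the observed path under $P$. Distributions $Q_L$ of that path are *local alternatives with score $\ell$* if, under $P$,

$$\log\frac{dQ_L}{dP_L}=\frac1{\sqrt L}\sum_{t=1}^L\ell_t-\frac I2+o_P(1),\qquad \mathbb E[\ell_1\mid x_{\le0}]=0,\qquad I=\mathbb E\ell_0^2\in(0,\infty).\tag{4}$$

This is local asymptotic normality with Fisher information $I$.

**Theorem 4** (Asymptotic sufficiency). *Let Assumptions 2 and 3 hold, let $P$ be forecastable, and let $n=n(L)\to\infty$ at any rate.*

(a) Recovery of sample averages. *For every regular $\psi$ there are matrices $A_L$, which depend on $P$, $\psi$ and the reservoir but not on the observed sequence, such that*

$$\langle A_L,\hat W-\bar W_P\rangle=\frac1L\sum_{t=1}^L\psi_t-\mathbb E_P\psi+o_P(L^{-1/2}).\tag{5}$$

(b) Optimal classification. *Let $Q_L$ be local alternatives with a regular score, and let the two classes be equally likely. Some linear classifier of $\hat W$ has error tending to $\Phi(-\frac12\sqrt I)$, where $\Phi$ is the standard normal distribution function. This is also the limiting Bayes error of the raw sequence.*

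*Probabilities are taken over the reservoir and the sequence.*

Proof in Appendix C.

The mechanism is short. To first order, a row of the readout records the averages of $f_te_t$, where $f$ is a linear combination of features. By (2), $g_te_t$ has a positive mean $c$. Choose

$$f_t=\frac{g_t}{c}\cdot\frac1N\sum_{j=0}^{N-1}\psi_{t-j}.\tag{6}$$

In $\sum_tf_te_t$, each $\psi_j$ is then multiplied by the average of $g_te_t/c$ over $N$ consecutive steps. That average is close to one. The reservoir holds $\psi_j$ in memory until the residual has transferred it to the weights.

The theorem holds at every fixed input scale, however small. The cost found by Anonymous (2026) belongs to a different limit, in which the width is fixed and the scale vanishes.

## 5 Forecast error and retained information

We now show that the error in the forecast is needed. Take $d=s=1$, Assumption 3 and a regular score $\ell$. Fix finitely many continuous features with geometrically fading memory, such as the states of one contractive reservoir. With $\langle\cdot,\cdot\rangle_*$ the long-run covariance and $0/0=0$, set

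$$J=\sup_f\frac{\langle fe,\ell\rangle_*^2}{|fe|_*^2},\qquad I_{\rm mean}=\mathbb E\,\frac{\mathbb E[\ell_1x_1\mid x_{\le0}]^2}{\sigma^2},\qquad\sigma^2=\operatorname{Var}(x_1\mid x_{\le0}).$$

The supremum runs over the span of the features. The quantity $J\le I$ is the squared Mahalanobis distance between the Gaussian limits of the readout under the two classes (Appendix D). The quantity $I_{\rm mean}$ is the quasi-likelihood information.

**Theorem 5** (Accurate forecasters lose information). *Write $r=m_P-g$.*

(a) Exact forecast. *If $r=0$, then $J\le I_{\rm mean}$. In particular, this holds at every width when $P$ is a martingale difference.*

(b) Nearly exact forecast. *Let $m_P$ and the features depend only on the last $N$ inputs, and let $|r|\le\delta\sigma$. Suppose that the maximal correlations between $x_{\le0}$ and $x_{\ge k}$, $k\ge1$, have a finite sum $R$. Then*

$$\sqrt J\le\sqrt{I_{\rm mean}}+2\delta(\sqrt N+R)\sqrt I .$$

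(c) Exact loss. *Let $P$ be iid on a finite alphabet with $\sigma>0$, and let $\ell_t$ depend only on $x_t$. Let the features span all functions of the last $N$ inputs, and let $g$ be constant. Then*

$$I-J=(I-I_{\rm mean})\Big(\frac{\sigma^2}{\sigma^2+r^2}\Big)^N.\tag{7}$$

Proof in Appendix D.

Part (c) applies, for instance, to ridge regression on window indicators under a uniform law. The ratio in (7) is the optimal mean squared error divided by the actual one. A worse forecast therefore gives a more informative representation, and each added step of memory multiplies the remaining loss by this ratio.

## 6 Related work

The setting and the two blind spots are due to Anonymous (2026). For bounded processes and $n\ge d+7$, Theorem 2 replaces that paper's sufficient cumulant condition by a necessary and sufficient one. Sontag (2002) and Amir et al. (2023) use analyticity to show that a few generic measurements identify a finite-dimensional family. Wieck-Sosa & Shalizi (2026) identify analytic $p$-parameter time-series models from $2p+1$ random Fourier moments of a fixed window. Their result is simultaneous over the family and requires the window to identify it. Ours is pairwise over all bounded ergodic laws, needs no window, and concerns fitted weights.

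In indirect inference, the map from a law to the parameters of an auxiliary fit is the binding function, whose injectivity is normally assumed (Gouriéroux et al., 1993). Gallant & Long (1997) obtain efficiency from auxiliary models that approximate the whole conditional density. Carrasco & Florens (2014) show that moment conditions are efficient exactly when their closed span contains the score. Theorem 4 shows that a ridge fit of the mean alone meets such a spanning condition. Theorem 5(a) is a form of the classical quasi-likelihood bound.

Several tools are borrowed. Analytic test functions generically reveal a non-zero conditional mean given finitely many regressors (Bierens, 1990; Stinchcombe & White, 1998). Our small network stores symbols in a Cantor set, as Siegelmann & Sontag (1995) do, and uses dense windings of a torus, as Yarotsky (2021) does. Universality of echo-state families is due to Grigoryeva & Ortega (2018). Recurrent kernel limits appear in Hermans & Schrauwen (2012), Yang (2019) and Dong et al. (2020). Appendix B proves the forms of these two facts that we need. The product in the proof of (7) is the one used in variance-optimal hedging (Schweizer, 1995).

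## 7 Limitations

Inputs are bounded. An unbounded series can first be passed through a bounded injective map, and the results then apply to the transformed series. We do not claim that $d+7$ is minimal, and Theorem 2 gives no lower bound on the separation. Theorem 4 is local, uses population parameters in the classifier, and gives no rate in $n$. Theorems 3 and 4 fix the ridge on the normalized state, which corresponds to the ridge $n\gamma$ on $h$. They do not cover a ridge that is fixed on $h$ while the width grows.

## 8 Conclusion

Outside two exceptions, a ridge readout generically distinguishes ergodic laws, and under mixing a wide one retains all their local Fisher information. The source of both properties is the part of the conditional mean that the ridge leaves unexplained. The ridge that forecasts best therefore need not give the best representation.

---

**Guide to the appendix.** Appendix A is independent of the others. The letter $C$ denotes constants that may change from line to line.

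| Result | Proof | Lemmas used |
|---|---|---|
| Identification (Theorem 2) | Appendix A | 1, A.1 |
| Model-space distance (Theorem 3) | Appendix B | 1, B.1–B.3 |
| Sufficiency (Theorem 4) | Appendix C | B.1–B.3, C.1 |
| Retained information (Theorem 5) | Appendix D | C.1 |

## A Identification at fixed width

### A.1 Analytic dependence on the reservoir

**Lemma A.1.** *Each parameter set is open and connected. The state $h\in C(\Omega;\mathbb R^n)$ and every population readout are real-analytic functions on it.*

*Proof.* Assumption 1 is an open condition and is preserved when $W$ is scaled towards zero. This gives the first claim.

Let $S(x_0,x_{-1},\dots)=(x_{-1},x_{-2},\dots)$. The state is the fixed point of $h\mapsto\tanh(Wh\circ S+W_{\rm in}x_0+b)$, which contracts the norm $\sup_x\|D^{1/2}h(x)\|_2$. On a sufficiently thin complex strip, $|\tanh'|$ is bounded by a number arbitrarily close to one. For complex parameters near a given real one, the map therefore contracts a small complex ball around the real fixed point into itself. Its iterates are holomorphic in the parameters and converge uniformly, so $h$ is analytic. Products, expectations and inversion of a positive definite matrix preserve analyticity. □

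### A.2 Proof of Theorem 2

*Idea.* Equal readouts make the measure (3) annihilate the features of the reservoir. Changing the reservoir normally changes $g$, and hence the measure. We avoid this by computing with units of vanishing amplitude, which leave $g$ fixed. A stored sequence of symbols then acts as a clock that gives every lag its own frequency.

*Proof.* Part (b) follows from (a). Indeed, two distinct ergodic laws satisfy $P^\circ=Q^\circ$ only in the odd case with $Q=P^-$, and a law that is not forecastable has readout zero.

For (a), the zero set of a non-zero analytic function on a connected open set is closed and null. By Lemma A.1 it is enough to assume $\bar W_P=\bar W_Q$ for every reservoir and deduce $Q^\circ=P^\circ$.

**(i) Networks that inherit the equality.** A triangular $W$ with diagonal in $(-1,1)$ satisfies Assumption 1, because diagonal conjugation makes its other entries arbitrarily small. Unused units can be given zero weights.

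In a triangular network, units without a self-loop may use $\operatorname{sign}$ in place of $\tanh$, with $\operatorname{sign}0=0$. To see this, multiply their pre-activations by gains, and send the gains to infinity one at a time, from upstream to downstream. At each stage all later units are still Lipschitz with contractive self-loops. All states therefore converge boundedly and pointwise, and so the readouts converge.

Every such network with at most $n$ units has one forecast $g$ under $P^\circ$ and $Q^\circ$. By (2), every linear combination $f$ of its units satisfies

$$\mathbb E_{P^\circ}[(x_s-g_0)f_0]=\mathbb E_{Q^\circ}[(x_s-g_0)f_0].\tag{A.1}$$

**(ii) A substitute for the bias.** The first three units are

$$l_t=\tanh\tilde l_t,\qquad\chi_t=\operatorname{sign}\tilde l_t,\qquad\chi'_t=\operatorname{sign}\chi_{t-1}=\chi_{t-1}.$$

With bias, take $\tilde l_t=1$. In the odd case take $\tilde l_t=\rho_0l_{t-1}+v\cdot x_t$, with $(\rho_0,v)\in(-1,1)\times\mathbb R^d$ chosen as follows. If $j$ is the smallest lag with $x_{-j}\ne0$, then

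$$l_0=\rho_0^{\,j}\tanh(v\cdot x_{-j})+O(\rho_0^{\,j+1}).$$

For each non-zero past, $l_0$ is thus a non-zero analytic function of $(\rho_0,v)$. By Fubini's theorem we can fix $(\rho_0,v)$ so that $l_0\ne0$ at $(P^\circ+Q^\circ)$-almost every non-zero past.

Let $\Omega_*=\{l_t\ne0\text{ for all }t\le0\}$. A stationary process almost surely has no earliest non-zero entry. Hence $\Omega_*\cup\{0\}$ carries both $P^\circ$ and $Q^\circ$. Since $P$ is ergodic and is not the zero process, $P(\Omega_*)=1$. In the odd case every unit vanishes at the zero past, which contributes nothing to (A.1).

**(iii) Exponentials of small amplitude.** For $\chi=\pm1$, uniformly over bounded $z$,

$$\tanh\big(\tfrac12[\chi\log\varepsilon+z]\big)=-\chi+2\varepsilon\chi e^{\chi z}+O(\varepsilon^2).\tag{A.2}$$

Each of the two networks below ends with a unit

$$o_t=\tanh\big(\tfrac12[\chi_{t-1}\log\varepsilon+z_t^\varepsilon]\big),$$

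where $z^\varepsilon$ converges uniformly on $\Omega_*$ to a bounded $z$ as $\varepsilon\downarrow0$. The function $z$ has free parameters. The units themselves converge uniformly to limits that do not depend on those parameters.

Let $g$ be the ridge forecast for the limiting units, and let $\nu$ be the measure (3) for this $g$. Apply (A.1) to $f=(o+\chi')/(2\varepsilon)$ and let $\varepsilon\downarrow0$. Continuity of the ridge map gives

$$\int_{\Omega_*}\chi_{-1}e^{\chi_{-1}z}\,d\nu=0.$$

Let $\nu_+$ be the restriction of any one coordinate of $\nu$ to $\Omega_*\cap\{\chi_{-1}=1\}$. With bias, $\chi\equiv1$. In the odd case the integrand is odd and $\nu(-B)=-\nu(B)$, so the two signs contribute equally. In both cases,

$$\int e^z\,d\nu_+=0\quad\text{for all values of the free parameters.}\tag{A.3}$$

By Lemma 1, it remains to show that $\nu_+$ vanishes on a set $A\subset\Omega_*$ with $P(A)=1$, and with $A=-A$ in the odd case.

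**(iv) Purely atomic marginal.** Suppose that under $P$ the input lies in a countable set $\mathbb A$, which we may take symmetric. Add $d$ units $c_t=\tanh\tilde c_t$, where $\tilde c_t=\rho c_{t-1}+\varepsilon x_t$ and $0<\rho<\frac12$. Take $z^\varepsilon=\tau\cdot\tilde c/\varepsilon$. Then $c\to0$, $o\to-\chi'$ and

$$z=\tau\cdot Z_\rho,\qquad Z_\rho=\sum_{j\ge0}\rho^jx_{-j}.$$

Since (A.3) holds for all $\tau\in\mathbb R^d$, the image of $\nu_+$ under $Z_\rho$ is zero. For fixed $v_0,\dots,v_N$, the indicator of

$$\Big\{\Big\|Z_\rho-\sum_{j=0}^N\rho^jv_j\Big\|_\infty\le2\rho^{N+1}\Big\}$$

converges pointwise, as $\rho\downarrow0$, to that of the cylinder $\{x_0=v_0,\dots,x_{-N}=v_N\}$. Every such cylinder therefore has $\nu_+$-measure zero. Summing over its extensions by letters of $\mathbb A$, and letting their length grow, shows the same for its intersection with $\mathbb A^{\mathbb N}$. These intersections form a generating $\pi$-system and countably many of them partition $\mathbb A^{\mathbb N}$. Hence $\nu_+$ vanishes on $A=\Omega_*\cap\mathbb A^{\mathbb N}$.

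**(v) The remaining case: construction.** Now some coordinate, say $x_0^1$, is not purely atomic under $P$. Neither is $\chi_{-1}x_0^1$, so its distribution function takes uncountably many values. Fix $\zeta$ such that $P(\chi_{-1}x^1_0>\zeta)$ is irrational.

Add the unit $\eta_t=\operatorname{sign}(x_t^1-\zeta\chi_{t-1})$, and write $\omega_t=3\chi_t+\eta_t$. On $\Omega_*$ the symbol $\omega_t$ lies in $\{\pm2,\pm3,\pm4\}$ and determines $\chi_t$ and $\eta_t$. Let $A$ be the set of pasts in $\Omega_*$ for which $(\omega_{-j})_{j\ge1}$ is not eventually periodic. Under $P$, the event $\chi_{t-1}\eta_t=1$ has irrational frequency almost surely, so $P(A)=1$. In the odd case $A=-A$.

For $0<\rho<\frac19$ and $a\in\mathbb R^d$, add the units

$$\begin{aligned}
c_t&=\tanh\tilde c_t,\qquad \tilde c_t=\rho c_{t-1}+\varepsilon\omega_{t-1},\\
u_t^k&=\tanh\big(\tfrac12[\chi_{t-1}\log\varepsilon+x_t^k+a_kc_{t-1}/\varepsilon]\big),\qquad k=1,\dots,d,\\
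y_t&=\tanh\tilde y_t,\qquad\tilde y_t=\tfrac12y_{t-1}+\tfrac12\textstyle\sum_k(u^k_{t-1}+\chi'_{t-1}),
\end{aligned}$$

and take $z_t^\varepsilon=\tau\cdot x_t+(\tau'\tilde c_t+\tilde y_t)/\varepsilon$. The units $l,\chi,\chi',\eta,c,u^1,\dots,u^d,y,o$ form a triangular network of width $d+7$.

As $\varepsilon\downarrow0$, the units $c,y$ tend to $0$ and the units $u^k,o$ tend to $-\chi'$. By (A.2) and $\tanh w=w+O(w^3)$, the limit of $z_0^\varepsilon$ is $z=\tau\cdot x_0+\tau'\Gamma_0+Y$, where

$$\Gamma_t=\sum_{i\ge0}\rho^i\omega_{t-1-i},\qquad Y=\sum_{j\ge1}\sum_{k=1}^d2^{1-j}\chi_{-j-1}\,e^{a_k\chi_{-j-1}\Gamma_{-j-1}}X_{jk},\qquad X_{jk}=e^{\chi_{-j-1}x^k_{-j}}.$$

**(vi) Conditioning on the clock.** Put $p=(x_0,\omega_{-1},\omega_{-2},\dots)$, which does not depend on the free parameters. Disintegrate $\nu_+=\int\nu_p\,\pi(dp)$, where $\pi$ is the image of $|\nu_+|$ under $p$ and $\nu_p$ is a signed measure on the fibre of $p$.

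Distinct symbols differ by at least $1$ and at most $8$, and $8\rho/(1-\rho)<1$. The continuous map $p\mapsto(x_0,\Gamma_0)$ is therefore injective. By the Stone–Weierstrass theorem, the functions $e^{\tau\cdot x_0+\tau'\Gamma_0}$ span a dense set of continuous functions of $p$. So (A.3) gives

$$\int e^Y\,d\nu_p=0\tag{A.4}$$

for $\pi$-almost every $p$. Discard the exceptional sets for rational $(\rho,a)$. By continuity, (A.4) then holds for all $\rho\in(0,\frac19)$ and all real $a$. The integral is entire in $a$, so it also holds for $a\in\mathbb C^d$.

**(vii) Separating the lags.** Fix such a $p$ whose symbols are not eventually periodic. On its fibre, $\chi_{-j-1}$ and $\Gamma_{-j-1}$ are constants.

No non-trivial integer combination of the power series $\rho\mapsto\Gamma_{-j-1}$, $j\ge1$, vanishes identically. Otherwise the symbols would obey a linear recurrence, and a sequence over a finite alphabet that does so is eventually periodic. Each combination has countably many zeros. We can thus choose $\rho$ so that the numbers $\chi_{-j-1}\Gamma_{-j-1}$ are linearly independent over $\mathbb Q$.

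Let each $a_k$ range over the imaginary axis. By Kronecker's theorem, the arrays $w_{jk}=\chi_{-j-1}e^{a_k\chi_{-j-1}\Gamma_{-j-1}}$ are dense in the infinite product of unit circles. The function

$$F(w)=\int\exp\Big(\sum_{j,k}2^{1-j}w_{jk}X_{jk}\Big)\,d\nu_p$$

is continuous on the product of closed unit discs and holomorphic in each variable. By (A.4) it vanishes on the product of circles. The maximum principle, applied to one variable at a time, and continuity give $F\equiv0$.

Differentiating at zero shows that $\nu_p$ annihilates every polynomial in the $X_{jk}$. With the signs fixed by $p$, these are continuous functions that separate the pasts with the given $x_0$. By Stone–Weierstrass, $\nu_p=0$. Hence $\nu_+$ vanishes on $A$. □

## B Wide random reservoirs

Fix $q<1$ such that the event

$$\mathcal E_n=\{\|W\|_2\le q,\ \|W_{\rm in}\|_2\le2\lambda\sqrt n\}$$

has probability tending to one. This is possible because $\|W\|_2=\rho$ in the orthogonal case and $\|W\|_2\to2\rho$ in the Gaussian case. On $\mathcal E_n$, iterating (1) gives

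$$\|\phi(x)\|\le1,\qquad\|\phi(x)-\phi(x')\|\le2\lambda\operatorname{dist}(x,x'),\qquad\operatorname{dist}(x,x')=\sum_{j\ge0}q^j\|x_{-j}-x'_{-j}\|.\tag{B.1}$$

### B.1 The kernel limit

**Lemma B.1.** *The kernels $K_n(x,x')=\phi(x)\cdot\phi(x')$ converge uniformly in probability to a deterministic kernel $K$. It satisfies $K(x,x')=\mathbb E[\tanh U(x)\tanh U(x')]$, where $U$ is the centred Gaussian process with covariance*

$$\lambda^2x_0\cdot x_0'+\beta^2+\rho^2K(Sx,Sx').\tag{B.2}$$

*The feature map $x\mapsto K(\cdot,x)$ into the reproducing kernel Hilbert space $H$ of $K$ also satisfies (B.1).*

*Proof.* Fix $x,x'$ and run the reservoir from zero on their last $T$ inputs. The matrix $W$ is applied in succession to $2T$ vectors in $[-1,1]^n$. Write the $j$-th as $\sqrt n\sum_{i\le j}R_{ij}v_i$ by Gram–Schmidt, choosing a new direction by a fixed rule in degenerate cases. Then $|R_{ij}|\le1$, and $v_j$ is determined by $W_{\rm in}$, $b$ and $Wv_1,\dots,Wv_{j-1}$.

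By rotation invariance and successive conditioning, $(Wv_j)_{j\le2T}$ is independent of $(W_{\rm in},b)$ and has the law of the first $2T$ columns of $W$. Haar columns arise by orthonormalizing Gaussian vectors. In both ensembles we can therefore write

$$\sqrt n\,Wv_j=\rho\xi_j+o_P(\sqrt n),$$

with the error in Euclidean norm, where the $\xi_j$ are iid standard Gaussian vectors independent of $(W_{\rm in},b)$.

Each pre-activation is thus $W_{\rm in}x_t+b+\rho\sum_iR_{ij}\xi_i+o_P(\sqrt n)$. Apply the law of large numbers over units, uniformly over the compact range of $R$. The $2\times2$ Gram matrices $G_t$ of the normalized states satisfy

$$G_t=\Psi(\lambda^2X_t+\beta^2\mathbf 1\mathbf 1^\top+\rho^2G_{t-1})+o_P(1).$$

Here $X_t$ is the Gram matrix of $x_t,x'_t$, and $\Psi(V)=\mathbb E[\tanh Z\,(\tanh Z)^\top]$ for $Z\sim\mathcal N(0,V)$. Since $\Psi$ is continuous, the truncated kernel has a deterministic limit by induction on $t$.

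On $\mathcal E_n$, truncation changes $K_n$ by at most $2q^T$. Letting $T\to\infty$ gives pointwise convergence and the stated identity. The bounds (B.1) make the convergence uniform on the compact set $\Omega^2$, and they pass to the limit. □

### B.2 Approximation with control of the memory

Uniform approximation does not control long-run variances, so we use a stronger norm. Fix $\vartheta\in(q,1)$. Let $\operatorname{osc}_k(u)$ be the supremum of $|u(x)-u(x')|$ over pasts that share their last $k$ inputs. The continuous functions with

$$\|u\|_{\mathcal B}=\|u\|_\infty+\sum_{k\ge1}\vartheta^{-k}\operatorname{osc}_k(u)<\infty$$

form a Banach algebra $\mathcal B$, on which $u\mapsto u\circ S$ is bounded. We use three elementary facts.

1. *Polynomials in finitely many inputs are dense.* Let $u^{[N]}$ be $u$ with all inputs before the last $N$ set to zero. Then $\|u-u^{[N]}\|_{\mathcal B}\le C\sum_{k\ge N}\vartheta^{-k}\operatorname{osc}_k(u)\to0$. On functions of $N$ inputs, the norm is equivalent to the supremum norm. In particular, $\mathcal B$ is separable.
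2. *Uniform convergence with bounded Lipschitz constants for $\operatorname{dist}$ implies convergence in $\mathcal B$.* This follows from $\operatorname{osc}_k\le Cq^k$ and dominated convergence. The same bound shows that $H$ embeds continuously in $\mathcal B$.
3. *The map $u\mapsto\tanh u$ is continuous on $\mathcal B$ and does not increase the norm.* Continuity follows from $\tanh u-\tanh v=(u-v)\int_0^1\tanh'(v+t(u-v))\,dt$.

**Lemma B.2.** *The closure $\bar H$ of $H$ in $\mathcal B$ is $\mathcal B$ if $\beta>0$, and is the subspace of odd functions if $\beta=0$.*

*Proof.* The canonical metric of $U$ is at most $C\operatorname{dist}$. The logarithm of the $\varepsilon$-covering number of $(\Omega,\operatorname{dist})$ is $O(\log^2(1/\varepsilon))$. Dudley's entropy bound (van der Vaart & Wellner, 1996, Corollary 2.2.8) gives a continuous version of $U$ with $\mathbb E\|U\|_\infty<\infty$ and

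$$\mathbb E\operatorname{osc}_k(U)\le C\int_0^{Cq^k}\log(2+C/\varepsilon)\,d\varepsilon\le Ckq^k.$$

So $U$ is an integrable centred Gaussian element of the separable Banach space $\mathcal B$. The support $\mathcal U$ of such an element is the closure of its reproducing kernel space (Bogachev, 1998, Theorem 3.6.1). By (B.2), the closed subspace $\mathcal U$ contains the coordinates of $x_0$ and all of $\bar H\circ S$. It contains the constants if $\beta>0$.

Let $\Lambda$ be a continuous linear functional on $\mathcal B$ that vanishes on $H$. By Lemma B.1, $\mathbb E[Z\tanh U]\in H$ for every bounded random variable $Z$. Taking $Z=\operatorname{sign}\Lambda(\tanh U)$ gives $\mathbb E|\Lambda(\tanh U)|=0$. By continuity, $\Lambda(\tanh u)=0$ for all $u\in\mathcal U$. The Hahn–Banach theorem now gives $\tanh u\in\bar H$ for all $u\in\mathcal U$.

The Taylor series of $\tanh(tu)$ converges in $\mathcal B$ for small $t$, and all odd Taylor coefficients of $\tanh$ are non-zero. Hence $\bar H$ contains all odd powers of elements of $\mathcal U$. By polarization it contains all products of an odd number of them.

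In particular $\mathcal U\subset\bar H$, so $\mathcal U\circ S\subset\mathcal U$, and $\mathcal U$ contains the coordinates of every $x_{-j}$. Thus $\bar H$ contains all odd polynomials, and all polynomials if $\beta>0$. Fact 1 completes the proof, since $H$ consists of odd functions when $\beta=0$. □

### B.3 Proof of Theorem 3

Let $g_{n,Q}$ be the forecast under $Q$ for the features $\phi$. Let $g_Q\in H^d$ be the forecast for the features $K(\cdot,x)$.

**Lemma B.3.** *Uniformly over laws and in probability, $\langle\bar W_P,\bar W_Q\rangle\to\langle g_P,g_Q\rangle_{H^d}$, and each coordinate of $g_{n,Q}$ tends to that of $g_Q$ in $\mathcal B$.*

*Proof.* Work with one coordinate of the target. Let $\mathcal K_n$ and $\mathcal K$ be the integral operators of $K_n$ and $K$ on $L^2(Q)$. The normal equations give

$$r_{n,Q}:=m_Q-g_{n,Q}=\gamma(\mathcal K_n+\gamma)^{-1}m_Q,$$

and likewise for $r_Q=m_Q-g_Q$. Both have $L^2(Q)$ norm at most one. The resolvent identity bounds their distance by $\gamma^{-1}\|K_n-K\|_\infty$. By (2),

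$$g_{n,Q}=\gamma^{-1}\!\int K_n(\cdot,x)r_{n,Q}(x)\,Q(dx),\qquad\langle\bar W_P,\bar W_Q\rangle=\gamma^{-2}\!\iint K_n(x,x')r_{n,P}(x)r_{n,Q}(x')\,P(dx)Q(dx').$$

The same formulas hold for $K$. Lemma B.1 gives uniform convergence of both expressions, and (B.1) with Fact 2 gives convergence in $\mathcal B$. □

*Proof of Theorem 3.* Set $\mathcal D(P,Q)=\|g_P-g_Q\|_{H^d}$. Part (a) follows from Lemma B.3.

The feature map is continuous on a compact space. Its moments, and hence $g_Q=g_{Q^\circ}$, therefore depend continuously in norm on $Q^\circ$ for the weak topology.

Suppose that $g_Q=g_P$. By (2), the measure (3) annihilates $H$. By Lemma B.2 it annihilates all polynomials, or all odd polynomials if $\beta=0$. In the latter case it annihilates even functions by symmetry. So $\nu=0$, and Lemma 1 gives $Q^\circ=P^\circ$. The set of laws is weakly compact, so (b) follows by passing to subsequences. □

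## C Asymptotic sufficiency

### C.1 A dependence lemma

**Lemma C.1.** *Let Assumption 3 hold.*

(i) *Let $u^1,\dots,u^n$ be measurable functions on $\Omega$ bounded by $B$. Suppose that $\frac1n\sum_i|u^i(x)-u^i(x')|\le B\vartheta^k$ whenever $x,x'$ share their last $k$ inputs. Then*

$$\frac1n\sum_i\operatorname{Var}\sum_{t=1}^Lu_t^i\le CB^2L,$$

*with $C$ independent of $n$ and $L$. In particular, $\operatorname{Var}\sum_{t=1}^Lu_t\le CL\|u\|_{\mathcal B}^2$.*

(ii) *Joint cumulants of orders two and four of time shifts of functions in $\mathcal B$ are absolutely summable over the time differences.*

*Proof.* (i) For $t\ge1$ take $k=\lceil t/2\rceil$, and replace $u^i_t$ by its truncation to the last $k$ inputs. The covariance inequality for bounded mixing variables gives

$$|\operatorname{Cov}(u^i_0,u^i_t)|\le4B^2\alpha(t-k+1)+2B\,\mathbb E|u^i-(u^i)^{[k]}|.$$

Average over $i$ and sum over $t$.

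(ii) Order the times and split them at the largest gap $\Delta$. Truncate each function in the later group to its last $\lceil\Delta/2\rceil$ inputs. Every mixed moment then factorizes across the gap up to an error that is geometrically small in $\Delta$. The cumulant is a polynomial in these moments and vanishes under exact factorization, so it is also geometrically small. There are $O(\Delta^2)$ patterns of time differences with largest gap $\Delta$. □

### C.2 Proof of Theorem 4

*Idea.* The function (6) turns the average of $\psi$ into a residual moment, with an error of long-run variance $O(1/N)$. We approximate it in $\mathcal B$ by a combination of reservoir features whose coefficients stay bounded as $n$ grows. For such combinations the linearization of the readout is uniform in the width.

*Proof.* (a) Mixing implies ergodicity. The zero process has forecast zero, so Theorem 3(b) gives $g_P\ne0$. Choose a target coordinate with non-zero forecast, and use only that row of the readout. Write $g,e$ for its limiting forecast and residual, and $g_n,e_n$ for those at width $n$. By (2),

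$$c=\mathbb E[g_0e_0]=\gamma\|g\|_H^2>0.$$

A product $f_te_t$ with $f\in\mathcal B$ is a function in $\mathcal B$ of the past at time $t+s$. Its norm is at most $C\|f\|_{\mathcal B}$. Fix $\varepsilon>0$.

**(i) Transfer to the residual.** Choose a centred continuous function $\psi'$ of finitely many inputs, even in the odd case, with $|\psi-\psi'|_*<\varepsilon$. Put

$$\bar\psi_t=\frac1N\sum_{j=0}^{N-1}\psi'_{t-j},\qquad f^N=\frac{g\bar\psi}c,\qquad\xi_t=\frac{g_te_t}c-1.$$

Then $\mathbb E\xi_0=0$ and $f^N_te_t=\bar\psi_t+\xi_t\bar\psi_t$. The partial sums of $\bar\psi-\psi'$ are bounded, so $|\bar\psi-\psi'|_*=0$. Moreover,

$$|\xi\bar\psi|_*^2\le\frac1{N^2}\sum_{j,k=0}^{N-1}\sum_{t\in\mathbb Z}\big|\operatorname{Cov}(\xi_0\psi'_{-j},\xi_t\psi'_{t-k})\big|.$$

Each covariance equals

$$\mathbb E[\xi_0\xi_t]\,\mathbb E[\psi'_{-j}\psi'_{t-k}]+\mathbb E[\xi_0\psi'_{t-k}]\,\mathbb E[\psi'_{-j}\xi_t]+\operatorname{cum}(\xi_0,\psi'_{-j},\xi_t,\psi'_{t-k}).$$

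By Lemma C.1(ii), the absolute sum of each term over $(k,t)\in\mathbb Z^2$ is bounded independently of $j$. Hence $|f^Ne-\psi'|_*^2\le C/N$. Fix $N$ with $|f^Ne-\psi|_*<2\varepsilon$.

**(ii) Realization by the reservoir.** The function $f^N$ lies in $\mathcal B$ and is odd in the odd case. Finite kernel sums are dense in $H$. By Lemmas B.2 and C.1(i), there is a finite sum $f=\sum_ic_iK(\cdot,x^{(i)})$ with $|fe-\psi|_*<3\varepsilon$. Set

$$v_n=\sum_ic_i\phi(x^{(i)}),\qquad f_n=v_n\cdot\phi .$$

Then $\|v_n\|\le\sum_i|c_i|$. Lemmas B.1 and B.3 and Fact 2 give $f_ne_n\to fe$ in $\mathcal B$ in probability. The bound of Lemma C.1(i) is uniform in $L$. So, with probability tending to one over the reservoir,

$$\frac1L\operatorname{Var}_P\sum_{t=1}^L(f_{n,t}e_{n,t}-\psi_t)\le16\varepsilon^2.\tag{C.1}$$

**(iii) Linearization.** Condition on a reservoir in $\mathcal E_n$. Starting from zero changes $\phi_t$ by at most $q^t$. It therefore changes the readout by $O(1/L)$ uniformly in $n$, and we may use stationary states.

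Let $\hat w,w$ be the chosen fitted and population rows, written as columns. Let $\hat\Sigma,\Sigma$ be the sample and population second moments of $\phi$. Then

$$\hat w-w=(\hat\Sigma+\gamma I_n)^{-1}Z,\qquad Z=\frac1L\sum_{t=1}^L\phi_te_{n,t}-\gamma w,$$

and $\mathbb EZ=0$ by (2). The vector $a_n=(\Sigma+\gamma I_n)v_n$ is bounded uniformly in $n$, and

$$a_n\cdot(\hat w-w)=v_n\cdot Z-\big((\hat\Sigma-\Sigma)v_n\big)\cdot(\hat\Sigma+\gamma I_n)^{-1}Z.\tag{C.2}$$

Apply Lemma C.1(i) to the families $(h^ie_n)_i$ and $(h^if_n)_i$. Its hypotheses hold uniformly in $n$, by (B.1), the bound $\|w\|\le\gamma^{-1}$ and the inequality $\frac1n\sum_i|h^i(x)-h^i(x')|\le\|\phi(x)-\phi(x')\|$. We obtain

$$\mathbb E\|Z\|^2+\mathbb E\|(\hat\Sigma-\Sigma)v_n\|^2\le C/L.$$

The last term in (C.2) is therefore $O_P(1/L)$, uniformly in $n$. The first term is the centred sample average of $f_ne_n$.

**(iv) Conclusion.** Let $E_L^\varepsilon$ be $\sqrt L$ times the difference between $a_n\cdot(\hat w-w)$ and the centred sample average of $\psi$. By (C.1), (C.2) and Chebyshev's inequality,

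$$\limsup_{L\to\infty}\Pr\big(|E_L^\varepsilon|>2\sqrt\varepsilon\big)\le16\varepsilon.$$

Letting $\varepsilon$ tend to zero slowly enough with $L$ proves (5).

(b) By the martingale central limit theorem, the log-likelihood ratio in (4) tends in law to $\mathcal N(-I/2,I)$ under $P_L$. By Le Cam's first and third lemmas, the two sequences of distributions are mutually contiguous, and the limit under $Q_L$ is $\mathcal N(I/2,I)$. The Bayes error therefore tends to $\Phi(-\frac12\sqrt I)$.

Apply (a) with $\psi=\ell$. The affine statistic

$$\sqrt L\,\langle A_L,\hat W-\bar W_P\rangle-I/2$$

differs from the log-likelihood ratio by $o_P(1)$ under $P_L$. Adjoining the independent reservoir does not change the likelihood ratio, so contiguity gives the same under $Q_L$. Thresholding this statistic at zero attains the limiting Bayes error. □

## D Proof of Theorem 5

We first justify the meaning of $J$. Choose $\vartheta$ so that the features lie in $\mathcal B$. For fixed features, (C.2) identifies the linear functionals of $\sqrt L(\hat W-\bar W_P)$ with the normalized centred sums of $fe$, up to $o_P(1)$.

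Bounded stationary sequences with summable mixing coefficients obey the central limit theorem (Ibragimov, 1962). By approximation in $|\cdot|_*$, it holds jointly for these sums and the score. By Le Cam's third lemma, the alternative shifts the limit of each sum by $\langle fe,\ell\rangle_*$ and leaves the covariance unchanged. So $J$ is the squared Mahalanobis distance. It is also the squared norm of the projection of $\ell$ onto

$$\mathcal S=\{fe: f\text{ in the span of the features}\}.$$

*Proof of (a) and (b).* Write $\epsilon_{t+1}=x_{t+1}-(m_P)_t$, so that $f_te_t=f_t\epsilon_{t+1}+f_tr_t$. Put $F=\|f\sigma\|_{L^2}$. For any stationary square-integrable martingale difference $Z$ adapted to the input,

$$\langle fe,Z\rangle_*=\mathbb E[f_0\epsilon_1Z_1]+\sum_{j\ge0}\mathbb E[f_0r_0Z_{-j}].\tag{D.1}$$

In case (a) the sum vanishes. In case (b), orthogonality of the $Z_{-j}$ bounds the part with $j<N$ by $\sqrt N\|fr\|_{L^2}\|Z_0\|_{L^2}$. Since $fr$ depends only on the last $N$ inputs, the rest is at most $R\|fr\|_{L^2}\|Z_0\|_{L^2}$. In absolute value the sum is thus at most $\kappa F\|Z_0\|_{L^2}$, where $\kappa=0$ in (a) and $\kappa=\delta(\sqrt N+R)$ in (b).

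Apply (D.1) first to $Z_{t+1}=f_t\epsilon_{t+1}$ and then to $Z=\ell$. The Cauchy–Schwarz inequality gives

$$(1-\kappa)F\le|fe|_*,\qquad|\langle fe,\ell\rangle_*|\le F\big(\sqrt{I_{\rm mean}}+\kappa\sqrt I\big).$$

If $\kappa<1$, it follows that $(1-\kappa)\sqrt J\le\sqrt{I_{\rm mean}}+\kappa\sqrt I$. Together with $J\le I$, this proves both claims. If $\kappa\ge1$, the bound in (b) follows from $J\le I$ alone. □

*Proof of (c).* Here $r$ is constant and $e_{t-1}=r+\epsilon_t$. Constants and differences of time shifts have long-run norm zero, and we work modulo these. Taking $f=1$ shows that $\epsilon\in\mathcal S$.

Let $\ell^\perp$ be the part of $\ell$ orthogonal to $\epsilon$. It is a function of one input, with mean zero and variance $I-I_{\rm mean}$. Its squared distance from $\mathcal S$ is $I-J$. Define

$$z_t=1-\frac{r(r+\epsilon_t)}{\sigma^2+r^2},\qquad\Pi=\ell_0^\perp z_1\cdots z_N.$$

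Direct calculation gives

$$\mathbb E[z_t(r+\epsilon_t)]=0,\qquad\mathbb Ez_t^2=\frac{\sigma^2}{\sigma^2+r^2}.$$

By telescoping,

$$\ell^\perp_0-\Pi=\frac r{\sigma^2+r^2}\sum_{t=1}^N\ell_0^\perp z_1\cdots z_{t-1}\,e_{t-1}.$$

The coefficient of $e_{t-1}$ depends only on the $t\le N$ inputs $x_0,\dots,x_{t-1}$. Hence $\ell^\perp-\Pi\in\mathcal S$.

Next, $\Pi$ is centred, and $\mathbb E[\Pi f_{t-1}e_{t-1}]=0$ for every $f$ in the span and every $t$:

- If $1\le t\le N$, the input $x_t$ enters only through $z_t(r+\epsilon_t)$, which has mean zero.
- If $t=0$, the input $x_0$ enters only through $\ell_0^\perp(r+\epsilon_0)$, which has mean zero.
- If $t<0$ or $t>N$, the input $x_0$ enters only through $\ell_0^\perp$.

So $\Pi$ is orthogonal to $\mathcal S$, and $I-J=|\Pi|_*^2$. Distinct time shifts of $\Pi$ are uncorrelated, because the earliest input enters only through $\ell^\perp$. Therefore

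$$I-J=\mathbb E\Pi^2=(I-I_{\rm mean})\Big(\frac{\sigma^2}{\sigma^2+r^2}\Big)^N.\qquad\square$$
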